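\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\avg}{\operatorname{avg}}
\begin{document}
\title{Optimal Welfare Representations and Minimax Regret\\ with Unknown Marginal Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{SU} represent mean social welfare under endogenous selection as an integral of the marginal treatment effect (MTE). We determine how well this unknown kernel can be replaced by a function of the observed data. For every dominated model that restricts the MTE, the propensity score and the instrument locally in the covariates, convex or not, the best tradeoff between bias and noise is given, up to a factor of six, by one modulus of continuity $\omega$. Empirical welfare maximization with the resulting representation has regret of order $\omega(\sqrt{v/n})$ over policy classes of VC dimension $v$, and for rich classes no rule does better. In particular, root-$n$ regret is attainable if and only if welfare has an exact observable representation with bounded variance. We compute $\omega$ for a nonparametric MTE with limited support and imperfect first-step estimates. We also show that the price of unknown smoothness is to replace $v$ by $v+\log n$.
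\begin{description}
\item {\bf Keywords:} empirical welfare maximization, endogeneity, marginal treatment effects, minimax regret, modulus of continuity
\item {\bf JEL Codes:} C14, C21, C26, C44
\end{description}
\end{abstract}

\section{Introduction}

A policy maker who decides whom to treat must often rely on data in which people chose their own treatment. When an instrument is available, the marginal treatment effect (MTE) of \citet{BM} and \citet{HV} describes how the gains from treatment vary with the unobserved resistance to it. \citet[Theorem 1]{SU} show that the welfare from treating a set $G$ of covariate values is
$$
W(G)=E[Y_0]+E\left[1\{X\in G\}\int_0^1MTE(u,X)\,du\right].
$$
The kernel in this formula is unknown. Substituting an estimate gives a regret bound equal to the estimation error of the kernel plus a root-$n$ term \citep[Corollary 2]{SU}. This leaves open whether the kernel must be estimated, when root-$n$ regret is possible, and what the best rate is otherwise.

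This paper answers these questions for models whose restrictions are local in the covariates. Such a model may impose any condition on the MTE, the propensity score and the distribution of the instrument at each covariate value. It may also bound their mean distance from preliminary estimates. We replace the kernel by a known function of one observation, and characterize the best possible bias and noise of this replacement (Theorem \ref{thm:rep}). The answer is the modulus of continuity $\omega$ of the average treatment effect over the \emph{convex hull} of the model. The same modulus, evaluated at $\sqrt{v/n}$, is the minimax regret up to universal constants (Theorem \ref{thm:regret}). Here $n$ is the sample size and $v$ is the VC dimension of the policy class, which must satisfy a richness condition for the lower bound. The representation theorem thereby acquires a converse: a regret rate is attainable only if an observable representation delivers it.

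The modulus can be computed. Suppose that the MTE has smoothness $s\ge0$ in $u$ and none in $x$. Suppose also that the distribution of the instrument is known, and that a preliminary propensity score has relative error $\delta$ and puts mass of order $t^\gamma$ within $t$ of zero and of one. A special case of Theorem \ref{thm:rate} gives the minimax regret
$$
\left(\frac vn\right)^{\frac{s+1}{2s+2+\gamma}}+\delta^{\frac{\gamma}{2+\gamma}}\left(\frac vn\right)^{\frac1{2+\gamma}}.
$$
The first-stage error enters as a factor, so regret vanishes even when $\delta$ does not. The full theorem also covers limited support, an estimated instrument distribution and a preliminary outcome regression. Theorem \ref{thm:adapt} gives a rule that needs to know neither the smoothness nor the sizes of the errors.

The closest work on welfare after \citet{SU} is by \citet{Liu} and \citet{BuM}. \citet{Liu} extends the representation to encouragement rules. Her Theorem 2 bounds regret by the largest of $n^{-1/2}$ and the errors of the propensity score and the outcome regression. She obtains root-$n$ regret in parametric and doubly robust special cases, and notes that a lower bound is not known. \citet{BuM} treat risk-averse criteria, find the sharp rate for average value-at-risk, and extend their upper bounds to an estimated MTE. These papers consider more general policies or criteria than we do. We keep mean welfare and determine the unavoidable cost of not knowing the MTE.

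Our proofs build on two ideas from statistics. First, the risk of estimating a linear functional over a \emph{convex} model is governed by a modulus of continuity \citep{DL}, and a minimax theorem then produces a nearly optimal sample average \citep{JN,PW}. The first half of our proof of Theorem \ref{thm:rep}(i) is a version of that argument. Second, randomizing a model over small covariate cells yields lower bounds. This device goes back at least to \citet{RR}, and \citet{BKW} and \citet{JS} use it to prove that debiased estimators of particular regular functionals are optimal given preliminary estimates. We show that the two arguments give matching bounds in every local model, including nonconvex and irregular ones. Nonconvexity is the typical case when the propensity score is unknown. We also show that one score serves all decision sets at once, which gives the sharp dependence on $v$.

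{\bf Relation to the Literature:}
The regret criterion is that of \citet{Manski}. \citet{KT} and \citet{AW} establish the rate $\sqrt{v/n}$ in regular problems. \citet{AS} and \citet{KhT} study the slow rates that arise when a mean is identified from extreme propensity scores. \citet{MST} and \citet{TBS} bound treatment parameters when the MTE is not identified. \citet{Yata} uses a modulus of continuity to find exact minimax regret rules for a choice between two policies in Gaussian models with convex symmetric parameter spaces; see also \citet{MQS}. Our treatment of unknown smoothness uses the methods of \citet{Lepski}, \citet{BL} and \citet{GL}.

{\bf Organization:}
Section \ref{sec:model} sets up the model, and Section \ref{sec:main} states and proves the representation theorem. Section \ref{sec:rules} derives the minimax regret. Section \ref{sec:ewm} works out the nonparametric case, and Section \ref{sec:concl} closes the paper. The remaining proofs are in the appendix.

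\section{The model}\label{sec:model}

We observe $O=(Y,D,Z)$, where the random vector $Z=(Z_0,X)$ consists of instruments $Z_0$ and covariates $X\in\mathcal X$, and
$$
Y=DY_1+(1-D)Y_0,\qquad D=1\{U\le\nu(Z)\}.
$$
A \emph{structure} $P$ is a joint law of $(Y_0,Y_1,U,D,Z)$ of this form. A \emph{model} $\cP$ is a set of structures, and collects everything that the policy maker knows. The propensity score $\nu$ may vary over $\cP$.

\begin{assumption}[Selection]\label{as:sel}
Under each $P\in\cP$, $U$ is uniform on $[0,1]$ given $Z$. For $d=0,1$, $E|Y_d|<\infty$ and $E[Y_d\mid Z,U]=m_d(U,X)$ for some function $m_d$.
\end{assumption}

This is the normalized form of Assumption 1 in \citet{SU}, with first moments in place of second moments. Write
$$
MTE=m_1-m_0,\qquad \tau_P(x)=\int_0^1MTE(u,x)\,du=E_P[Y_1-Y_0\mid X=x].
$$

Take structures $P_1,\dots,P_K$ with the same law of $X$, and a measurable partition $A_1,\dots,A_K$ of $\mathcal X$. Their \emph{splice} is the structure that follows $P_k$ conditionally on $X=x$ for $x\in A_k$. Splicing preserves Assumption \ref{as:sel}. Inequalities between vectors below are componentwise.

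\begin{assumption}[Local Restrictions]\label{as:loc}
(i) The law of $X$ is atomless and is the same under all $P\in\cP$, and $\sup_{P\in\cP}E|\tau_P(X)|<\infty$.
(ii) There are $\bar P\in\cP$, an integer $J$ and measurable functions $\ell_P:\mathcal X\to[0,\infty)^J$, with $\ell_{\bar P}=0$ and $E[\ell_P(X)]\le1$ for all $P\in\cP$, such that a splice of $P_1,\dots,P_K\in\cP$ belongs to $\cP$ whenever
$$
\sum_{k=1}^KE[1\{X\in A_k\}\ell_{P_k}(X)]\le1 .
$$
\end{assumption}

With $\ell_P=0$, part (ii) covers every restriction that is imposed separately at each $x$. Examples are bounded outcomes, an MTE that is monotone, smooth or polynomial in $u$, a known instrument distribution, and a lower bound on instrument strength. Nonzero $\ell_P$ adds bounds on mean errors around a preliminary estimate $\bar P$ from an independent sample. For instance, $\ell_P=|\tau_P-\tau_{\bar P}|/\eta$ expresses a mean absolute error of at most $\eta$, the kind of condition used in Assumption 3 of \citet{SU}.

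Part (ii) excludes restrictions that link different covariate values, such as linearity in $x$. These enter our analysis only through the accuracy of $\bar P$. Neither assumption requires the MTE to be identified.

\section{The main result}\label{sec:main}

Let $c(x)$ be a known integrable cost of treatment, possibly zero. For measurable $G\subset\mathcal X$, welfare is $W_P(G)=E_P[1\{X\in G\}(Y_1-c(X))+1\{X\notin G\}Y_0]$. The theorem of \citet{SU} reads
\begin{equation}\label{eq:SU}
W_P(G)=E_P[Y_0]+E[1\{X\in G\}(\tau_P(X)-c(X))].
\end{equation}
They also let decision sets depend on $Z_0$. This amounts to replacing $1\{X\in G\}$ by $P(Z\in G\mid X)$, and \eqref{eq:rep} below remains valid after that replacement.

An \emph{observable representation} is a pair of functions $g(X)$ and $\psi(O)$ that do not depend on $P$, with $g$ integrable and with finite \emph{noise}
$$
S=\sup_{P\in\cP}\left(E_P[\psi(O)^2]\right)^{1/2}.
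$$
Its \emph{bias} is
$$
B=\sup_{P\in\cP}E\big|\tau_P(X)-g(X)-E_P[\psi(O)\mid X]\big|.
$$
By \eqref{eq:SU}, for every $P\in\cP$ and every measurable $G$,
\begin{equation}\label{eq:rep}
\Big|W_P(G)-E_P[Y_0]-E_P\big[1\{X\in G\}\{g(X)+\psi(O)-c(X)\}\big]\Big|\le B .
\end{equation}

Let $\co\cP$ be the set of finite mixtures of members of $\cP$. For $Q\in\co\cP$, put $\tau_Q(x)=E_Q[Y_1-Y_0\mid X=x]$ and $\theta(Q)=E[\tau_Q(X)]$. Both are affine in $Q$. If $q$ and $q'$ are densities of the observable $O$ under $Q$ and $Q'$, define
$$
\Delta(Q,Q')^2=\int\frac{2(q-q')^2}{q+q'} .
$$
This divergence is jointly convex. It lies between $2H^2$ and $4H^2$, where $H^2=\int(\sqrt q-\sqrt{q'})^2$. The modulus of the model is
$$
\omega(\eps)=\sup\{\theta(Q)-\theta(Q'):\ Q,Q'\in\co\cP,\ \Delta(Q,Q')\le\eps\}.
$$
It is finite by Assumption \ref{as:loc}(i). We call $\cP$ \emph{dominated} if one $\sigma$-finite measure dominates the laws of $O$ under all $P\in\cP$.

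\begin{theorem}[Optimal Representation]\label{thm:rep}
Let Assumptions \ref{as:sel} and \ref{as:loc} hold, and let $\cP$ be dominated.
\begin{enumerate}
\item[(i)] For every $\eps>0$ there is an observable representation with bounded $\psi$ such that
$$
B\le\omega(\eps)\qquad\text{and}\qquad \eps S\le2\omega(\eps).
$$
\item[(ii)] Every observable representation satisfies $2B+\eps S\ge\omega(\eps)$ for all $\eps>0$. This part does not need domination.
\item[(iii)] An observable representation with $B=0$ exists if and only if $\liminf_{\eps\downarrow0}\omega(\eps)/\eps<\infty$.
\end{enumerate}
In particular, $\omega(\eps)/2\le\inf_{(g,\psi)}(B+\eps S)\le3\omega(\eps)$.
\end{theorem}

\begin{proof}
(i) Write $\omega=\omega(\eps)$. For all $Q,Q'\in\co\cP$,
\begin{equation}\label{eq:concave}
\theta(Q)-\theta(Q')\le\omega\max\{1,\Delta(Q,Q')^2/\eps^2\}.
\end{equation}
Indeed, if $t=\eps^2/\Delta(Q,Q')^2<1$, then convexity puts $tQ+(1-t)Q'$ within distance $\eps$ of $Q'$.

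We first find a bounded $\psi$ such that, for all $P,P'\in\cP$,
\begin{equation}\label{eq:key}
\{\theta(P)-E_P\psi\}-\{\theta(P')-E_{P'}\psi\}\le\omega,\qquad E_P\psi^2\le4\omega^2/\eps^2 .
\end{equation}
If $\omega=0$, then $\psi=0$ works by \eqref{eq:concave}. Otherwise let $k=\omega/\eps^2$, take densities with respect to a dominating probability measure $\Lambda$, and define
$$
\Phi(\psi;Q,Q')=\theta(Q)-\theta(Q')-\int\psi(q-q')\,d\Lambda+\frac1{8k}\int\psi^2(q+q')\,d\Lambda
$$
on $\Psi=\{\psi:|\psi|\le4k\}$. For fixed $(Q,Q')$, the pointwise minimizer $4k(q-q')/(q+q')$ belongs to $\Psi$, where $0/0=0$. Hence, by \eqref{eq:concave},
$$
\min_{\psi\in\Psi}\Phi(\psi;Q,Q')=\theta(Q)-\theta(Q')-k\Delta(Q,Q')^2\le\omega .
$$
The set $\Psi$ is convex and weakly compact in $L^2(\Lambda)$. On $\Psi$, the map $\psi\mapsto\Phi$ is convex, and it is norm continuous by dominated convergence. It is therefore weakly lower semicontinuous. Also, $\Phi$ is affine in $(Q,Q')$ on a convex set. These conditions allow the minimum and the supremum to be interchanged \citep[Theorem 2]{Fan}. So a single $\psi\in\Psi$ has $\Phi(\psi;Q,Q')\le\omega$ for all $Q,Q'$. Dropping the quadratic term gives the first inequality in \eqref{eq:key}. Taking $Q=Q'=P$ gives the second.

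We now pass from the average effect to all decision sets. Let $b_P(x)=\tau_P(x)-E_P[\psi\mid X=x]$ and $g=b_{\bar P}$. Fix $P\in\cP$ and let $A=\{b_P>g\}$. Let $P_1$ follow $P$ on $A$ and $\bar P$ off $A$, and let $P_2$ follow $\bar P$ on $A$ and $P$ off $A$. Both splices belong to $\cP$, because $\ell_{\bar P}=0$. By \eqref{eq:key},
$$
E|b_P(X)-g(X)|=E[b_{P_1}(X)]-E[b_{P_2}(X)]\le\omega .
$$

(ii) The bounds $|\theta(Q)-Eg-E_Q\psi|\le B$ and $E_Q\psi^2\le S^2$ extend from $\cP$ to $\co\cP$. The Cauchy--Schwarz inequality gives $|E_Q\psi-E_{Q'}\psi|\le S\Delta(Q,Q')$. Thus $\theta(Q)-\theta(Q')\le2B+S\Delta(Q,Q')$.

(iii) Necessity follows from (ii). Conversely, under the stated condition, (i) gives pairs $(g_j,\psi_j)$ whose bias tends to zero and whose noise is at most some $C<\infty$. By the Halmos--Savage lemma, a countable mixture $\Lambda$ of the laws of $O$ dominates all of them. The sequence $\psi_j$ is bounded in $L^2(\Lambda)$. Bias and noise are convex in $(g,\psi)$. By weak compactness and Mazur's lemma, we may therefore pass to convex combinations of tails of the sequence and assume that $\psi_j\to\psi$ almost everywhere.

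Fatou's lemma shows that $\psi$ has noise at most $C$. Uniform integrability gives $\psi_j\to\psi$ in $L^1(P)$ for each $P\in\cP$. Hence $g_j\to\tau_P-E_P[\psi\mid X]$ in $L^1$ for each $P$. This limit $g$ cannot depend on $P$, so $(g,\psi)$ has zero bias.
\end{proof}

If the MTE is known, then $\omega=0$ and the construction returns $g=\int_0^1MTE(u,\cdot)\,du$ and $\psi=0$. This is the representation of \citet{SU}. The inverse probability weighted representation of \citet{KT} is an example of the exact representations in part (iii).

Domination of the outcome distribution is often unnecessary. Suppose that outcomes lie in $[-1,1]$, that they are restricted only through $m_0$ and $m_1$, and that the laws of $Z$ are dominated. Apply part (i) to the structures with outcomes in $\{-1,1\}$, and extend $\psi$ affinely in $y$. The bias is unchanged, and the noise does not increase by Jensen's inequality.

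\section{Applications to statistical decision rules}\label{sec:rules}

Let $O_1,\dots,O_n$ be i.i.d.\ under $P$, and let $E_n$ denote the sample average. Let $\cG$ be a class of decision sets. We assume that it is pointwise measurable, meaning that its indicators are pointwise limits of sequences from a countable subclass. The minimax regret is
$$
R_n(\cG,c)=\inf_{\hat G}\sup_{P\in\cP}E_{P^n}\Big[\sup_{G\in\cG}W_P(G)-W_P(\hat G)\Big],
\qquad R_n(\cG)=\sup_cR_n(\cG,c).
$$
The infimum is over all rules with values in $\cG$, including randomized, plug-in and Bayes rules.

Each observable representation defines an empirical welfare maximization (EWM) rule,
\begin{equation}\label{eq:ewm}
\hat G\in\arg\max_{G\in\cG}\ \Big\{E[1\{X\in G\}(g(X)-c(X))]+E_n[1\{X\in G\}\psi(O)]\Big\}.
\end{equation}
If the maximum is not attained, take an approximate maximizer; its arbitrarily small tolerance is then added to the regret bounds. The first expectation in \eqref{eq:ewm} involves only the law of $X$.

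Call $\cG$ \emph{$v$-rich} if there is a continuously distributed scalar index $I(X)$ with the following property. Whenever the real line is cut into at most $v$ intervals and $V$ is a union of some of them, $\cG$ contains $\{x:I(x)\in V\}$ up to a null set. For example, eligibility rules given by the sign of a polynomial of degree less than $v$ in income form a $v$-rich class of VC dimension $v$. Decision trees with $v$ leaves that may split on a continuous covariate are also $v$-rich.

\begin{theorem}[Minimax Regret]\label{thm:regret}
Let Assumptions \ref{as:sel} and \ref{as:loc} hold, and let $n,v\ge1$.
\begin{enumerate}
\item[(i)] If $\cG$ has VC dimension at most $v$, the rule \eqref{eq:ewm} has expected regret at most $B+C_1S\sqrt{v/n}$ for all $P\in\cP$ and all $c$, where $C_1$ is universal. If $\cP$ is dominated, it follows that
$$
R_n(\cG)\le(1+2C_1)\,\omega\big(\sqrt{v/n}\big).
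$$
\item[(ii)] If $\cG$ is $v$-rich, then
$$
R_n(\cG)\ge\tfrac1{24}\,\omega\big(\sqrt{v/n}\big).
$$
The same bound holds for $R_n(\cG,0)$ if $\tau_{\bar P}=0$ and $\cP$ is closed under $(Y_0,Y_1)\mapsto(-Y_0,-Y_1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:regret}. Some choice of cost is needed in (ii), since regret is zero when treatment is known to be worth its cost for everyone. Replacing the first expectation in \eqref{eq:ewm} by a sample average adds at most $C_1\|g-c\|_{L^2}\sqrt{v/n}$ to the bound in (i).

Theorems \ref{thm:rep} and \ref{thm:regret} together give the following.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:sel} and \ref{as:loc} hold, let $\cP$ be dominated, and let $\cG$ be $v$-rich with VC dimension $v$.
\begin{enumerate}
\item[(i)] $R_n(\cG)\to0$ if and only if there are observable representations with arbitrarily small bias.
\item[(ii)] $R_n(\cG)=O(n^{-1/2})$ if and only if there is an observable representation with zero bias.
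\item[(iii)] $R_{nv}(\cG)$ and $R_n(\{\emptyset,\mathcal X\})$ are within universal constant factors of each other.
\end{enumerate}
\end{corollary}

By (iii), targeting costs a factor of $v$ in sample size relative to the choice between treating everyone and treating no one, however irregular the model is.

Identification of the MTE is not enough for (i). Let $Z_0$ be a fair coin independent of $X$. Let $\cP$ consist of the structures with outcomes in $\{-1,1\}$, with $m_0$ and $m_1$ constant in $u$, and with $\nu(1,x)-\nu(0,x)\ge1/4$. The conditional Wald ratio identifies the MTE. Now consider structures with $\nu(0,x)=0$, $\nu(1,x)=p$, $m_0=0$ and $m_1=t$, for which the law of $O$ is affine in $(p,pt)$. The equal mixture of $(p,t)=(1/4,1)$ and $(3/4,-1/3)$ has $\theta=1/3$, yet it gives the same law of $O$ as $(1/2,0)$. Thus $\omega(\eps)\ge1/3$ for all $\eps$, and $R_n(\cG,0)\ge1/72$ for every $n$.

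\section{Applications to empirical welfare maximization with a nonparametric MTE}\label{sec:ewm}

We now compute the modulus, and an optimal representation, when the policy maker holds imperfect preliminary estimates. Section \ref{sec:known} takes their accuracy and the smoothness of the MTE as known. Section \ref{sec:unknown} drops this knowledge.

\subsection{Known smoothness and accuracy}\label{sec:known}

Let $\Sigma(0,M)$ be the measurable functions on $[0,1]$ that are bounded by $M$. For $s>0$ and $r=\lceil s\rceil$, let $\Sigma(s,M)$ be the functions whose derivatives of orders $0,\dots,r-1$ are bounded by $M$, the last being H\"older continuous with exponent $s-r+1$ and constant $M$. Let $F$ denote the conditional law of $Z_0$ given $X$, and put
$$
\mu(p,x)=\int_0^pm_1(u,x)\,du+\int_p^1m_0(u,x)\,du .
$$
Then $E[Y\mid Z]=\mu(\nu(Z),X)$ and $\tau(x)=\mu(1,x)-\mu(0,x)$. Bars mark the features of the preliminary estimate $\bar P$, and $T=\bar\nu(Z)$ is the preliminary propensity score. Fix $s\ge0$, $\gamma>0$ and $M,\kappa\ge1$.

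\begin{assumption}[Preliminary Estimates]\label{as:pilot}
(i) The structure $\bar P$ satisfies Assumption \ref{as:sel}, with atomless $X$, outcomes in $[-1,1]$, $|\bar m_d|\le1/2$ and $\overline{MTE}(\cdot,x)\in\Sigma(s,M)$. For some $a\in[0,1/8]$, $T$ has under $\bar P$ a conditional density $\bar f(t\mid x)$ supported on $(a,1-a)$, where it satisfies
$$
\kappa^{-1}\le\bar f(t\mid x)\big/\{(t-a)(1-a-t)\}^{\gamma-1}\le\kappa .
$$
(ii) $\cP$ consists of all structures that satisfy Assumption \ref{as:sel}, have outcomes in $[-1,1]$, have the same law of $X$ as $\bar P$, and satisfy almost surely
\begin{gather*}
|\nu(Z)-T|\le\delta T(1-T),\qquad \sup_p|\mu(p,X)-\bar\mu(p,X)|\le\eta,\qquad |dF/d\bar F-1|\le\zeta,\\
MTE(\cdot,X)-\overline{MTE}(\cdot,X)\in\Sigma(s,M).
\end{gather*}
Here $\eta\in(0,1]$, $\zeta\in[0,1]$ and $0\le\delta\le\min\{1,\eta^{(s-1)/(s+1)}\}$.
\end{assumption}

This model satisfies Assumption \ref{as:loc} with $\ell_P=0$. The number $a$ measures how far the instrument falls short of full support. The first-stage error $\delta$ is relative: an error of at most $\log(1+\delta)$ in the log odds suffices. The upper bound on $\delta$ reduces to $\delta\le1$ when $s\le1$ or $\eta=1$. The case $\bar m_0=\bar m_1=0$, $\eta=1$ describes a policy maker with no preliminary outcome regression.

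Let $K$ be a bounded function supported on $[2,3]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\lceil s\rceil$. For a bandwidth $h>0$ in $[a,1/8]$, define
\begin{align}
w_h(t,x)&=\frac{K((1-t)/h)-K(t/h)}{h\bar f(t\mid x)},\notag\\
\psi_h(O)&=w_h(T,X)\big\{Y-\bar\mu(T,X)-\overline{MTE}(T,X)(D-T)\big\}.\label{eq:score}
\end{align}
The term in $D-T$ is a first-stage correction of the kind used in orthogonal scores for policy effects \citep{SUprte,Liu}. The weight extrapolates to propensity scores of zero and one. Put $\delta_*=\delta\eta^{s/(s+1)}$ and
$$
\rho(\eps)=\eps^{\frac{2s+2}{2s+2+\gamma}}+\delta_*^{\frac{\gamma}{2+\gamma}}\eps^{\frac2{2+\gamma}}+a^{s+1}+\delta_*a .
$$

\begin{theorem}[Sharp Rate]\label{thm:rate}
Under Assumption \ref{as:pilot}, for $0<\eps\le1$,
$$
\omega(\eps)\asymp\min\{\eta,\rho(\eps)\}+\zeta\eta,
$$
with constants that depend only on $(s,\gamma,M,\kappa)$. If $\cG$ is $v$-rich with VC dimension $v\le n$, then $R_n(\cG)$ has this order at $\eps=\sqrt{v/n}$. The order is attained by the rule \eqref{eq:ewm} with $g=\bar\tau$, and with either $\psi=0$ or $\psi=\psi_h$ for a suitable $h$.
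\end{theorem}

The proof is in Appendix \ref{app:rate}. The choice $\psi=0$ is the plug-in rule, whose guarantee is of order $\eta$. The score \eqref{eq:score} improves on this order whenever $\zeta\to0$ and $\rho(\sqrt{v/n})=o(\eta)$. Setting $a=\zeta=0$ and $\eta=1$ gives the rate displayed in the introduction. In that case, the first-stage error leaves the rate unchanged if and only if
$$
\delta=O\big((v/n)^{s/(2s+2+\gamma)}\big).
$$
For fixed $\eta$, root-$n$ regret is impossible at every $s$ and $\gamma$, even with full support and a known propensity score.

\subsection{Unknown smoothness and accuracy}\label{sec:unknown}

Fix an upper bound $\bar s$ on $s$, and choose $K$ with vanishing moments up to order $\lceil\bar s\rceil$. The score \eqref{eq:score} then depends on $(s,\delta,\eta,\zeta)$ only through $h$, which we select from the data. Let $n\ge2$, and suppose that $\eps_n=\sqrt{(v+\log n)/n}\le1$. Let $\mathcal H$ be the set of numbers $2^{-j}/8$, $j\ge0$, that are at least $\max\{a,\eps_n^{2/\gamma}/8\}$. For $h\in\mathcal H$, put $\sigma_h=C_2\eps_nh^{-\gamma/2}$ and
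$$
\hat B(h)=\max_{h'\in\mathcal H,\,h'\le h}\Big(\sup_{G\in\cG}\big|E_n[1\{X\in G\}(\psi_h-\psi_{h'})]\big|-2\sigma_{h'}\Big)_+ .
$$
Let $\hat h$ minimize $\hat B(h)+2\sigma_h$ over $\mathcal H$.

\begin{theorem}[Adaptation]\label{thm:adapt}
(i) There are constants $C_2$ and $C$, depending only on $(\bar s,\gamma,M,\kappa)$, with the following property. If Assumption \ref{as:pilot} holds with $s\le\bar s$ and $\cG$ has VC dimension at most $v$, the rule \eqref{eq:ewm} with $(g,\psi)=(\bar\tau,\psi_{\hat h})$ has expected regret at most $C\{\rho(\eps_n)+\zeta\eta\}$ for all $P\in\cP$ and all $c$.

(ii) Let $\cP_s$ be the model with $a=\delta=\zeta=0$, $\eta=1$ and $\bar m_0=\bar m_1=0$. Let $c=0$, and let $\cG$ be $v$-rich, where $v$ and $\cG$ may vary with $n$. Put $r_n(s)=\eps_n^{(2s+2)/(2s+2+\gamma)}$ and fix $s<s'$. If a sequence of rules has maximum regret $O(r_n(s'))$ over $\cP_{s'}$, then its maximum regret over $\cP_s$ is at least a positive constant times $r_n(s)$ for all large $n$.
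\end{theorem}

The proof is in Appendix \ref{app:adapt}. In the models $\cP_s$, unknown smoothness thus costs nothing in rate if and only if $v$ is at least of order $\log n$.

\section{Conclusion}\label{sec:concl}

Writing welfare in terms of the MTE shows what a policy maker would like to know. We have characterized how much of it a sample can deliver when the model is local in the covariates. One modulus determines both the best observable representation of welfare and the minimax regret, and empirical welfare maximization attains that regret up to a universal constant. For a nonparametric MTE, the modulus gives the separate costs of sampling noise, limited support and each first-step error. Exact constants, and lower bounds under restrictions that link covariate values, remain open.

\appendix
\section{Proofs}

We write $1_G=1\{X\in G\}$, and $P_X$ for the law of $X$.

\subsection{Proof of Theorem \ref{thm:regret}}\label{app:regret}
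\begin{proof}
(i) Let $G\in\cG$. By \eqref{eq:SU} and the optimality of $\hat G$ in \eqref{eq:ewm},
$$
W_P(G)-W_P(\hat G)\le\int(1_G-1_{\hat G})\{\tau_P-g-E_P[\psi\mid X]\}\,dP_X+2\sup_{G'\in\cG}|(E_n-E_P)[1_{G'}\psi]| .
$$
The first term is at most $B$, and Lemma \ref{lem:ep} bounds the mean of the second. For the last claim, use Theorem \ref{thm:rep}(i) with $\eps=\sqrt{v/n}$.

(ii) Take $Q,Q'\in\co\cP$ with $\Delta(Q,Q')^2\le v/n$, and put $\xi=|\tau_Q-\tau_{Q'}|$. At each $x$, let $Q^+(\cdot\mid x)$ be whichever of $Q(\cdot\mid x)$ and $Q'(\cdot\mid x)$ has the larger $\tau$, with ties resolved in favor of $Q$. Let $Q^-(\cdot\mid x)$ be the other.

Let $\Delta_x$ be the distance between the two conditional laws of $O$. The laws of $X$ agree, so $E[\Delta_X^2]=\Delta(Q,Q')^2$. Since $I(X)$ is continuously distributed, we can cut the line into $v$ intervals whose preimages $A_1,\dots,A_v$ satisfy $E[1_{A_j}\Delta_X^2]\le1/n$. For $\sigma\in\{-1,1\}^v$, define $Q_\sigma$ to have covariate law $P_X$ and
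$$
Q_\sigma(\cdot\mid x)=\tfrac23\bar P(\cdot\mid x)+\tfrac13Q^{\sigma_j}(\cdot\mid x),\qquad x\in A_j .
$$
Choose the cost $c=\frac23\tau_{\bar P}+\frac16(\tau_Q+\tau_{Q'})$. Then $\tau_{Q_\sigma}-c=\sigma_j\xi/6$ on $A_j$. The set $G_\sigma=\bigcup_{j:\sigma_j=1}A_j$ belongs to $\cG$ up to a null set, and
\begin{equation}\label{eq:assouad}
W_{Q_\sigma}(G_\sigma)-W_{Q_\sigma}(\hat G)=\frac16\sum_{j=1}^v\int_{A_j}\xi\,|1_{G_\sigma}-1_{\hat G}|\,dP_X .
\end{equation}

Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $j$. Joint convexity gives $\Delta(Q_\sigma,Q_{\sigma'})^2\le1/(3n)$, so $H^2\le1/(6n)$. The laws of the two samples therefore have total variation distance at most $\sqrt{nH^2}<1/2$. For every $\hat G$, the $j$th integrals in \eqref{eq:assouad} for $\sigma$ and $\sigma'$ are nonnegative and add up to $E[1_{A_j}\xi]$. Their expectations under the respective laws thus add up to at least $E[1_{A_j}\xi]/2$. Averaging over $\sigma$, we find a $\sigma$ for which \eqref{eq:assouad} has expectation at least
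$$
E[\xi(X)]/24\ge\{\theta(Q)-\theta(Q')\}/24 .
$$

Write $Q$ and $Q'$ as finite mixtures of members of $\cP$. Then $Q_\sigma$ has the form required in Lemma \ref{lem:mix}. In condition \eqref{eq:budget}, $\bar P$ contributes zero, and the components of each of $Q$ and $Q'$ contribute at most $1/3$. The lemma gives $R_n(\cG,c)\ge\{\theta(Q)-\theta(Q')\}/24$. Now take the supremum over $(Q,Q')$.

For the last claim, let $N$ denote the change of sign of the outcomes. Replace $(Q,Q')$ by $((Q+NQ')/2,(Q'+NQ)/2)$. This preserves $\theta(Q)-\theta(Q')$, does not increase $\Delta$, and makes $\tau_Q+\tau_{Q'}=0$. The cost chosen above is then zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
Constants $C$ depend only on $(s,\gamma,M,\kappa)$, and we often suppress $x$. Put
$$
\beta=s+1,\qquad L=\eta^{1/\beta},\qquad b(h)=h^\beta+\delta_*h,
$$
so that $\delta_*=\delta L^s$. Let $h_1\in(0,1]$ solve $b(h)=\eps h^{-\gamma/2}$, and let $h_*=\max\{a,h_1\}$. Then $h_1\asymp\min\{\eps^{2/(2\beta+\gamma)},(\eps/\delta_*)^{2/(2+\gamma)}\}$. Therefore
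$$
b(h_*)=\max\{b(a),\eps h_1^{-\gamma/2}\}\asymp\rho(\eps).
$$

\emph{Upper bound.} Fix $P\in\cP$ and let $e=\mu-\bar\mu$. Then $|e|\le\eta$, $e'\in\Sigma(s,M)$ and $\tau_P-\bar\tau=e(1)-e(0)$. In particular, $(\bar\tau,0)$ has bias at most $2\eta$.

At distance $t$ from any point $p$, the function $e$ is within $Mt^\beta$ of its Taylor polynomial of degree $\lceil s\rceil$ at $p$. This polynomial is therefore bounded by $(1+M)\eta$ on an interval of length $L$ that contains $p$. For $s>0$, Markov's inequality for polynomials gives $|e'(p)|\le C\eta/L=CL^s$. For $s=0$, this bound holds by assumption.

Where $w_h(T,X)\ne0$, we have $T(1-T)\le3h$ and $\bar f(T\mid X)\ge h^{\gamma-1}/C$. Hence $|w_h|\le Ch^{-\gamma}$. Also $E_P[|w_h|\mid X]\le2E_{\bar P}[|w_h|\mid X]\le C$. The factor in braces in \eqref{eq:score} is bounded by three, so
\begin{equation}\label{eq:noise}
|\psi_h|\le Ch^{-\gamma},\qquad S\le Ch^{-\gamma/2}.
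\end{equation}
Given $Z$, that factor has mean
$$
e(T)+\{e(\nu)-e(T)\}+\{\bar\mu(\nu)-\bar\mu(T)-\overline{MTE}(T)(\nu-T)\}.
$$
Where $w_h\neq0$, we have $|\nu-T|\le3\delta h$. The second term is then at most $C\delta_*h$ in absolute value, and the third is at most $C(\delta h)^{\min\{\beta,2\}}$. The latter is at most $Cb(h)$. This is clear for $s\le1$. For $s>1$, the assumption $\delta\le L^{s-1}$ gives $\delta^2h^2\le\delta_*h$ if $h\le L$, and $\delta^2h^2\le h^\beta$ if $h>L$.

For the first term, Taylor expansions at zero and one and the moments of $K$ give
$$
\big|E_{\bar P}[w_he(T)\mid X]-\{e(1)-e(0)\}\big|\le Ch^\beta .
$$
Replacing $\bar P$ by $P$ changes this conditional expectation by at most $C\zeta\eta$. Thus $(\bar\tau,\psi_h)$ has bias
\begin{equation}\label{eq:bias}
B\le C\{b(h)+\zeta\eta\}.
\end{equation}
With $h=\min\{h_*,1/8\}$, we obtain $B+\eps S\le C\{\rho(\eps)+\zeta\eta\}$. Theorem \ref{thm:rep}(ii) and the first claim of Theorem \ref{thm:regret}(i) now give the upper bounds on $\omega$ and $R_n$. Neither needs domination.

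\emph{Lower bound.} Consider a triple $(e,\nu,F)$, where $\nu$ and $F$ satisfy Assumption \ref{as:pilot}(ii) and
\begin{equation}\label{eq:admissible}
e(1)=0,\qquad|e|\le\eta,\qquad|e'|\le1/4,\qquad e'\in\Sigma(s,M).
\end{equation}
Take outcomes in $\{-1,1\}$ with $m_1=\bar m_1$ and $m_0=\bar m_0-e'$. This defines a member of $\cP$ with $\mu=\bar\mu+e$ and $\tau=\bar\tau-e(0)$. For $y=\pm1$,
\begin{equation}\label{eq:cell}
P(D=0,Y=y\mid Z)=\frac12\Big\{1-\nu+y\int_\nu^1\bar m_0(u)\,du+y\,e(\nu)\Big\}\ge\frac{1-\nu}8,
\end{equation}
while $P(D=1,Y=y\mid Z)$ does not involve $e$.

Given a finite family of triples, let $\avg$ denote the average over the family. Let $Q^+$ and $Q^-$ be the equal mixtures of the structures defined by $(e,\nu,F)$ and by $(-e,\nu,F)$, respectively. Put $\Xi(Z)=\avg\{e(\nu)\,dF/d\bar F\}$. Each family below satisfies $\avg\{(1-\nu)\,dF/d\bar F\}=1-T$. By \eqref{eq:cell},
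\begin{equation}\label{eq:pair}
\Delta(Q^+,Q^-)^2\le16E_{\bar P}\Big[\frac{\Xi(Z)^2}{1-T}\Big],\qquad
\theta(Q^-)-\theta(Q^+)=2E[\avg e(0,X)].
\end{equation}
Set $h=\min\{h_*,L\}$. Then $b(h)\ge\min\{b(h_*),\eta\}$, and
\begin{equation}\label{eq:mass}
b(h)^2\,\bar P(T\le h)\le C\eps^2 .
\end{equation}
Indeed, the probability is zero if $h\le a$. Otherwise $h\le h_1$, and the probability is at most $Ch^\gamma$.

We use three families. In each, \eqref{eq:admissible} holds once $c_0>0$ is a sufficiently small constant. The reason is that $p\mapsto t^sf(p/t)$ has $\Sigma(s,\cdot)$ norm bounded uniformly in $t\in(0,1]$ whenever $f$ and its derivatives are bounded.

\emph{Family 1: smoothness.} Fix a smooth $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ that vanishes on $[1/2,\infty)$. Use the single triple $e(p)=c_0h^\beta\varphi(p/h)$, $\nu=T$, $F=\bar F$. For small $c_0$, \eqref{eq:pair} and \eqref{eq:mass} give $\Delta(Q^+,Q^-)\le\eps$. Hence $\omega(\eps)\ge2c_0h^\beta$.

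\emph{Family 2: the first stage.} Let $A=c_0\delta_*h/\pi=c_0\eta\delta h/(\pi L)$. For $\sigma=\pm1$ and $\vartheta\in\{0,\pi/2\}$, take $F=\bar F$ and
\begin{align*}
e(p)&=A(1-p)+\sigma c_0\eta\{\sin(p/L+\vartheta)-\sin(1/L+\vartheta)\},\\
\nu&=T-\sigma L\arcsin\Big\{\frac{2\delta h}{\pi L}(1-T)\cos(T/L+\vartheta)\Big\}1\{T>h\}.
\end{align*}
The arcsine is defined because $h\le L$. Since $|\arcsin t|\le\pi|t|/2$, we have
$$
|\nu-T|\le\delta h(1-T)1\{T>h\}\le\delta T(1-T).
$$
By the identity $\sin(t+k)-\sin(t-k)=2\cos t\sin k$, the average of $e(\nu)$ over $\sigma$ is
$$
A(1-T)\big[1-2\cos^2(T/L+\vartheta)1\{T>h\}\big].
$$
Averaging over $\vartheta$ gives $\Xi=A(1-T)1\{T\le h\}$. For small $c_0$, \eqref{eq:pair} and \eqref{eq:mass} yield $\omega(\eps)\ge2A=2c_0\delta_*h/\pi$.

\emph{Family 3: the instrument distribution.} Let $V=\operatorname{Var}_{\bar P}(T\mid X)$. It is bounded below by a positive constant, because $\bar f$ is bounded below on $[1/4,3/4]$. Put
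$$
k_1(p)=p-E_{\bar P}[T\mid X],\qquad k_2(p)=1,\qquad u_1=k_1(T),\qquad u_2=V-k_1(T)^2 .
$$
Then $|u_j|\le1$, $E_{\bar P}[u_j\mid X]=0$ and $u_1k_1(T)+u_2k_2(T)=V$. For $\sigma=\pm1$ and $j=1,2$, take
$$
e(p)=c_0\eta(1-p)\{\zeta V/2-\sigma k_j(p)\},\qquad\nu=T,\qquad dF/d\bar F=1+\sigma\zeta u_j .
$$
Then $\Xi=0$, so $\omega(\eps)\ge c_0\zeta\eta E[V]$.

The three bounds give $\omega(\eps)\ge\{b(h)+\zeta\eta\}/C$, which is the claimed order. Theorem \ref{thm:regret}(ii) gives the lower bound on $R_n(\cG)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}
\begin{proof}
(i) The constants in \eqref{eq:noise} and \eqref{eq:bias} are uniform over $s\le\bar s$. Let $B(h)$ be the right side of \eqref{eq:bias}, which increases with $h$. Let $\hat W_h$ be the criterion in \eqref{eq:ewm} for $(\bar\tau,\psi_h)$. Put $W^\circ=W_P-E_P[Y_0]$, and let $\|\cdot\|$ be the supremum norm over $\cG$.

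For $h\in\mathcal H$, we have $\eps_n^2h^{-\gamma}\le C\eps_nh^{-\gamma/2}$. Apply Lemma \ref{lem:ep} with $t=3\log n$, and use \eqref{eq:noise}. If $C_2$ is large enough, then with probability at least $1-Cn^{-3}\log n$,
$$
\|\hat W_h-W^\circ\|\le B(h)+\sigma_h\qquad\text{for all }h\in\mathcal H .
$$
On this event $\hat B(h)\le2B(h)$. Fix $h\in\mathcal H$. By the definitions of $\hat B$ and $\hat h$,
$$
\|\hat W_{\hat h}-\hat W_h\|\le
\begin{cases}
\hat B(\hat h)+2\sigma_h\le\hat B(h)+4\sigma_h&\text{if }\hat h\ge h,\\
\hat B(h)+2\sigma_{\hat h}\le2\hat B(h)+2\sigma_h&\text{if }\hat h<h.
\end{cases}
$$
Hence $\|\hat W_{\hat h}-W^\circ\|\le5\min_{h\in\mathcal H}\{B(h)+\sigma_h\}$.

Define $h_1$ and $h_*$ as in Appendix \ref{app:rate}, with $\eps=\eps_n$. Since $b(h_1)\le2$, we have $\max\{a,(\eps_n/2)^{2/\gamma}\}\le h_*\le1$. So $\mathcal H$ contains a point within a constant factor of $h_*$, and the minimum is at most $C\{\rho(\eps_n)+\zeta\eta\}$. Off the event, \eqref{eq:noise} gives $\|\hat W_{\hat h}-W^\circ\|\le C\eps_n^{-2}\le Cn$. This contributes at most $C/n\le C\rho(\eps_n)$ to the mean. The claim follows because regret is at most $2\|\hat W_{\hat h}-W^\circ\|$.

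(ii) The model $\cP_s$ is closed under a change of sign of the outcomes. For those $n$ with $v\ge\log n$, the claim therefore follows from Theorems \ref{thm:regret}(ii) and \ref{thm:rate}.

For the other $n$, let $h=(\log n/n)^{1/(2s+2+\gamma)}$ and $A=c_0h^{s+1}$, so that $A\asymp r_n(s)$. Use the structures of Appendix \ref{app:rate} with $\nu=T$ and $F=\bar F$. Let $P'\in\cP_{s'}$ have $e(p)=-A(1-p)$, and let $P\in\cP_s$ have $e(p)=-A(1-p)+2A\varphi(p/h)$. Then $\tau_{P'}=A$ and $\tau_P=-A$. If $\hat p=P_X(\hat G)$ is the treated share, regret equals $A(1-\hat p)$ under $P'$ and $A\hat p$ under $P$.

The hypothesis gives $E_{(P')^n}[1-\hat p]=O(n^{-\lambda})$ for some $\lambda>0$ that does not depend on $c_0$. By \eqref{eq:cell}, the chi-square divergence of the law of $O$ under $P$ from its law under $P'$ is at most $CA^2h^\gamma=Cc_0^2\log n/n$. The Cauchy--Schwarz inequality yields
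$$
E_{P^n}[1-\hat p]\le\big(n^{Cc_0^2}E_{(P')^n}[1-\hat p]\big)^{1/2}.
$$
This tends to zero if $Cc_0^2<\lambda$. The expected regret under $P$ is then at least $A/2$ for large $n$.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}[Mixtures]\label{lem:mix}
Let Assumptions \ref{as:sel} and \ref{as:loc} hold. Let $Q$ have covariate law $P_X$ and conditional laws $Q(\cdot\mid x)=\sum_{k=1}^K\alpha_k(x)P_k(\cdot\mid x)$, where $P_k\in\cP$ and the probability vector $\alpha(x)$ is a measurable function with finitely many values. Suppose that
\begin{equation}\label{eq:budget}
\sum_{k=1}^KE[\alpha_k(X)\ell_{P_k}(X)]\le2/3 .
\end{equation}
Then, for every $n$, every cost, every rule $\hat G$ and every measurable $G$,
$$
\sup_{P\in\cP}E_{P^n}[W_P(G)-W_P(\hat G)]\ge E_{Q^n}[W_Q(G)-W_Q(\hat G)] .
$$
\end{lemma}
\begin{proof}
Let $\Gamma$ be the measure with density $1+|c|+\sum_k(|\tau_{P_k}|+\|\ell_{P_k}\|_1)$ with respect to $P_X$. It is finite and atomless. Given $t>0$, partition $\mathcal X$ into finitely many cells of $\Gamma$-mass at most $t$, with $\alpha$ constant on each cell. Independently across cells, draw a label $k$ with probability $\alpha_k$. Let $\tilde P$ be the splice that follows $P_k$ on the cells labeled $k$, and draw the sample from $\tilde P^n$. Consider the mean, over labels and sample, of
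\begin{equation}\label{eq:loss}
\int(1_G-1_{\hat G})(\tau_{\tilde P}-c)\,dP_X .
\end{equation}
This quantity is bounded in absolute value by $\Gamma(\mathcal X)$. We let $t\to0$ with $n$ fixed.

For $\tilde P$, each component of the sum in Assumption \ref{as:loc}(ii) has mean at most $2/3$ and variance at most $t\Gamma(\mathcal X)$. Thus $\tilde P\in\cP$ with probability tending to one. The mean of \eqref{eq:loss} is therefore at most the left side of the claim plus $o(1)$.

Given the sample and any randomization used by the rule, the labels of cells that contain no observation keep their original distribution. On those cells, $\tau_{\tilde P}$ has conditional mean $\tau_Q$. The other cells have total $\Gamma$-mass at most $nt$. So replacing $\tau_{\tilde P}$ by $\tau_Q$ changes the mean of \eqref{eq:loss} by at most $2nt$.

Finally, $X_1,\dots,X_n$ fall in distinct cells with probability at least $1-n^2t$. Given such covariate values, the sample has the same law as under $Q^n$ once the labels are averaged out. Hence the mean of \eqref{eq:loss} converges to the right side of the claim.
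\end{proof}

\begin{lemma}[Uniform Deviations]\label{lem:ep}
Let $\cG$ be pointwise measurable with VC dimension at most $v$, where $v\ge1$. Let $E_P\psi^2\le S^2$, and put $V_n=\sup_{G\in\cG}|(E_n-E_P)[1_G\psi]|$. Then $E[V_n]\le CS\sqrt{v/n}$. If $\psi$ is bounded, then for each $t>0$, with probability at least $1-e^{-t}$,
$$
V_n\le C\big\{S\sqrt{(v+t)/n}+\|\psi\|_\infty t/n\big\}.
$$
The constant $C$ is universal.
\end{lemma}
\begin{proof}
The class $\{1_G\psi\}$ has envelope $|\psi|$. For a finitely supported probability measure $\Lambda$, its $L^2(\Lambda)$ covering number at radius $u\|\psi\|_{L^2(\Lambda)}$ equals that of $\{1_G\}$ at radius $u$ under the probability measure proportional to $\psi^2d\Lambda$. For $0<u<1$, this is at most $(C/u)^{Cv}$ \citep[Theorem 2.6.4]{VW}. The uniform entropy integral is thus at most $C\sqrt v$, and the maximal inequality in \citet[Theorem 2.14.1]{VW} gives the first claim. The inequality of \citet{Bousquet} gives $V_n\le2E[V_n]+C\{S\sqrt{t/n}+\|\psi\|_\infty t/n\}$ with probability at least $1-e^{-t}$, which proves the second.
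\end{proof}

\end{document}
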